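# RANDOM NORMS WITH MANY FACETS THAT ARE EASY TO MAXIMIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polyhedral norm can be maximized over a polytope by solving one linear program for each facet of its unit ball. We ask whether a norm with many facets must be hard to maximize. Starting from a norm for which the problem is NP-hard, we translate $2^n$ of its facets by small random amounts, losing none of them. With probability one, an algorithm with access to the random numbers then solves the problem exactly, for all polytopes, in polynomial time. Similarly, a random $C^2$-small perturbation of the Euclidean norm of a fixed number of coordinates can be maximized to relative accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Polynomially many random bits suffice if the number of inequalities and the accuracy are specified in advance. Both problems are NP-hard, under reductions with advice, if the translations are given by polynomial-size formulas or the Hessian is Hölder continuous, respectively.

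AMS Subject Classifications: 68Q17, 90C05, 90C26, 90C60.

Key Words: Norm maximization, linear programming, random norm, NP-hard.

## 1. Introduction

Finding a point of largest norm in a polytope is a basic nonconvex problem whose complexity has been studied at length [5, 6, 7, 15, 16]. Let

$$X:=\{x\in\mathbb R^n\mid Ax\ge b\} \tag{1.1}$$

be nonempty and bounded, where $A$ is a rational $m\times n$ matrix, $b$ is a rational vector and $m>n\ge2$. We number the coordinates from $0$ to $n-1$. Our problem is

$$\max_{x\in X}\|x\|. \tag{1.2}$$

Mangasarian and Shiau [16] showed that its complexity depends on the norm. They list $2n$ linear programs for the $\infty$-norm, $2^n$ linear programs for the 1-norm, and vertex enumeration for integer $p\ge2$, the last two cases being NP-complete. The numbers $2n$ and $2^n$ count the facets of the unit ball, and in the third case the ball is curved. This suggests a question. *Must (1.2) be hard whenever the unit ball has exponentially many facets, or has a uniformly curved section?*

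We show that the answer is no if the norm may be drawn at random. We start from the two norms

$$\|x\|=\max\Big\{\tfrac12\|x\|_\infty,\ \sum_{j=0}^{n-1}4^{-j}|x_j|\Big\}, \tag{1.3}$$

$$\|x\|=\max\{\nu(x_0,\dots,x_{r-1}),\ |x_r|,\dots,|x_{n-1}|\}, \tag{1.4}$$

where $r\ge2$ is fixed and $\nu$ is the Euclidean norm. Both give NP-hard problems. Discarding most facets would trivially give easy norms nearby. Our perturbations instead keep all $2^n$ facets that come from the sum in (1.3), with the same normals, and change the curvature of $\nu$ arbitrarily little.

Table 1 summarizes the results. An *$\varepsilon$-solution* is a point of $X$ whose norm is at least $1-\varepsilon$ times the maximum.

| Norm | Task | Complexity | Theorem |
| --- | --- | --- | --- |
| 1. (1.3), facets translated at random | Exact solution | Polynomial, $O(m^3n)$ linear programs | 3.2 |
| 2. (1.3), translations given by polynomial-size formulas | Exact solution | NP-hard with advice | 5.1 |
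| 3. (1.4), $\nu$ random and $C^2$-close to Euclidean | $\varepsilon$-solution | Polynomial in the size and $\log(1/\varepsilon)$ | 4.2 |
| 4. (1.4), $\nu$ with nonzero Hölder continuous Hessian | $\varepsilon$-solution, $\varepsilon$ in binary | NP-hard with advice | 5.3 |

Table 1. Complexity of (1.2) near the norms (1.3) and (1.4).

In rows 1 and 3 the norm is defined by an infinite table of random bits, which the algorithm may consult. If a bound on $m$ (and on $1/\varepsilon$ in row 3) is given first, a random string of polynomial length replaces the table. Thus for $m=2n+2$ the norm (1.3) is NP-hard to maximize, while suitable translations of its facets give norms that are maximized by circuits of polynomial size.

We do not construct an explicit easy table. Corollary 5.2 shows that doing so for row 1 would prove a superpolynomial formula lower bound, unless NP $\subseteq$ P/poly. Some restriction like the box in (1.3) or the fixed $r$ in (1.4) is also needed, because for integer $p$ the $p$-norm problem is NP-hard to approximate within any constant [6].

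The general methods known to us solve one linear program per facet of the ball or of an approximation to it [15, 16], or take time polynomial in $1/\varepsilon$ for objectives of fixed rank [18]. The closest earlier result is the smoothed analysis of Kelner and Nikolova [14], who randomly rotate a low-rank objective over a given integral polytope with small coordinates. There the polytope is fixed before the perturbation. Here one perturbation serves all polytopes, including those designed with full knowledge of it.

Our proof rests on the fact that no polytope with few inequalities can lie inside the perturbed ball and come close to its boundary in many places. For the Euclidean disc, projections of such polytopes can do so [4]. We combine pruned search of a random tree, as in [10, 13], with counting of the kind used to bound the extension complexity of polygons [9].

Section 2 gives the algorithm and bounds the number of linear programs it solves. Sections 3 and 4 apply it to the two norms, and Section 5 contains the hardness results.

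## 2. Bounding the number of linear programs

Both perturbed norms have the form

$$\|x\|=\max\Big\{\|Dx\|_\infty,\ \max_{u\in U}\frac{|ux|}{\beta(u)}\Big\}, \tag{2.1}$$

where $D$ is a rational diagonal matrix, $U\subset\mathbb R^n$ is compact, and $\beta$ is positive and continuous. Only $\beta$ is random.

Fix integers $c\ge2$ and $d,w\ge1$, on which the constants of this section may depend, and put $C:=9c^3$. Let $J\ge1$. The set $U$ is the union of at most $w$ *cells* of level 0. Each cell of level $i<J$ is the union of $2^d$ cells of level $i+1$, its children. Each cell $Q$ contains at most $2^d$ designated rational points, its *corners*, one of which is called $u_Q$.

Each cell of level $i\ge1$ carries a random vector $\xi_Q$, its *noise*. The cells of each level are divided into at most $w$ *classes*. The noise is *$t$-independent* if the classes are mutually independent and any $t$ vectors within one class are independent. We assume the following, where (A1)–(A3) hold for all values of the noise.

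(A1) $1/c\le\beta\le c$ on $U$.

(A2) If $\|x\|\le1$ and $u,u'$ lie in one cell of level $i$, then
$$\beta(u)-ux\le2(\beta(u')-u'x)+c4^{-i}.$$

(A3) For each class $\Gamma$ of level $i\ge1$ there is a function $\beta^\Gamma$ determined by the noise outside $\Gamma$. On each $Q\in\Gamma$, the difference $\beta-\beta^\Gamma$ is determined by $\xi_Q$ and has absolute value at most $4^{-i}$.

(A4) There is a number $\kappa\ge1$ with the following property. Let $Q\in\Gamma$ have level $i$, and let $Q'$ be a descendant of level $j=i+\ell\le J$, where $1\le\ell\le i$. Prescribe an interval of length $2C4^{-j}$ at each corner of $Q'$. Then $\beta-\beta^\Gamma$ lies in all these intervals with probability at most $\kappa2^{-(d+1)\ell}$.

Let $\mu$ be the value of (1.2). We assume $\mu>0$, since $X=\{0\}$ is recognized by $2n$ linear programs. Define

$$h(u):=\max_{x\in X}|ux|,\qquad \rho(u):=\frac{h(u)}{\beta(u)},\qquad g(u):=\beta(u)-\frac{h(u)}{\mu}\ge0.$$

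One value of $h$ costs two linear programs. Applying (A2) to a point $x\in\pm X/\mu$ with $u'x=h(u')/\mu$ gives

$$g(u)\le2g(u')+c4^{-i}\quad\text{for }u,u'\text{ in one cell of level }i. \tag{2.2}$$

A cell of level $j$ is *active* if $g\le C4^{-j}$ at all its corners.

**2.1 Algorithm.**

(i) Compute $\mu_D:=\max_{x\in X}\|Dx\|_\infty$ by $2n$ linear programs. List the cells of level 0.

(ii) For $j=0,\dots,J$ do (iii) and (iv).

(iii) For each listed $Q$ compute $h(u_Q)$ and a rational $\rho_Q$ with $(1-4^{-j})\rho(u_Q)\le\rho_Q\le\rho(u_Q)$. Let $\lambda_j$ be the largest of $\mu_D$ and these $\rho_Q$.

(iv) Delete each $Q$ with $\rho_Q<(1-2c^24^{-j})\lambda_j$. If $j<J$, replace the surviving cells by their children.

(v) Output the solution of the linear program that gave $\lambda_J$.

**2.2 Lemma.** *The output has norm at least $\lambda_J\ge(1-2c^24^{-J})\mu$. Every surviving cell is active. If $\rho(u^*)=\mu$, then at each level a cell containing $u^*$ survives.*

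*Proof.* Clearly $\lambda_j\le\mu$, and the output has norm at least $\lambda_J$. Suppose that $\rho(u^*)=\mu$ and that a listed cell $Q$ of level $j$ contains $u^*$. Then $g(u_Q)\le c4^{-j}$ by (2.2). Since $\rho/\mu=1-g/\beta$, we get $\rho_Q\ge(1-2c^24^{-j})\mu$. Also $\rho_Q\ge0$, so $Q$ survives. The last assertion follows by induction.

Either such a $u^*$ exists or $\mu=\mu_D$. In both cases $\mu-\lambda_j\le2c^24^{-j}\mu$. A surviving $Q$ therefore has $\mu-\rho(u_Q)\le4c^24^{-j}\mu$, and so $g(u_Q)\le4c^34^{-j}$. By (2.2), $g\le9c^34^{-j}$ on $Q$. □

**2.3 Theorem.** *There is a constant $c_1\ge1$ such that the following holds. Assume (A1)–(A4), and let the noise be $t$-independent for an integer*

$$t\ge c_1\big(m^2(m+J)+\kappa^d\big).$$

*Then, with probability at least $1-2^{-t/2}$, Algorithm 2.1 solves $O(Jt\kappa^d)$ linear programs for every $X\subset\mathbb R^n$ given by at most $m$ inequalities.*

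*Proof.* Let $\ell\ge2$ be the least integer with $2^\ell\ge4w\kappa$. Put $N:=2^{d\ell}=O(\kappa^d)$ and $B:=2wtN$. We take $c_1$ large enough that $t\ge N$. By Lemma 2.2 it suffices to show that every $X$ has at most $B$ active cells on each level $j\le J$.

We first reduce to finitely many polytopes. Let $Y=\{x\mid A'x\ge b'\}$ be a polytope given by $m$ real inequalities. Its *profile* $\tilde h$ assigns to each corner $u$ of level at most $J$ the number $\min\{c,\max_Y|ux|\}$, rounded down to a multiple of $4^{-J}$.

The profile is determined by the feasibility of $2^{O(J)}$ systems $A'x\ge b'$, $\pm ux\ge\lambda$, with fixed $u$ and $\lambda$. Such a system is feasible if and only if it has a basic feasible solution. By Cramer's rule this is decided by the signs of the minors of its augmented matrix. In all we have $2^{O(m+J)}$ polynomials of degree at most $m$ in the at most $m^2$ entries of $A'$ and $b'$.

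Now $s$ polynomials of degree at most $e$ in $v$ variables have $(O(se))^v$ sign vectors in $\{-,0,+\}^s$ [19, 22]. Hence there are $2^{O(m^2(m+J))}$ profiles. The set of profiles does not depend on the noise.

Next fix a profile $\tilde h$ and a class $\Gamma$ of level $i$, where $i\ge\ell$ and $j:=i+\ell\le J$. Define

$$S:=\{Q\in\Gamma\mid \beta^\Gamma-\tilde h\le\tfrac C24^{-i}\text{ at all corners of }Q\}.$$

For $Q\in\Gamma$, let $Z_Q$ count those of its $N$ descendants of level $j$ that satisfy $0\le\beta-\tilde h\le2C4^{-j}$ at all corners. Call the pair $(\tilde h,\Gamma)$ *bad* if

$$|S|\le B\quad\text{and}\quad\sum_{Q\in S}Z_Q\ge2tN.$$

Condition on the noise outside $\Gamma$. This fixes $S$, and we may suppose that $|S|\le B$. By (A3) the variables $Y_Q:=Z_Q/N\in[0,1]$ are $t$-wise independent. By (A4), $\mathbb EZ_Q\le\kappa2^{-\ell}\le1/(4w)$, so $\mathbb E\sum_SY_Q\le t/2$.

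Following [20], let $T$ be the sum of $Y_{Q_1}\cdots Y_{Q_t}$ over all ordered $t$-tuples of distinct cells of $S$. Then $\mathbb ET\le(t/2)^t$. If $\sum_SY_Q\ge2t$, summing over one index at a time gives $T\ge t^t$. By Markov's inequality the pair is bad with probability at most $2^{-t}$. For large $c_1$ there are at most $2^{t/2}$ pairs, so with probability at least $1-2^{-t/2}$ no pair is bad.

Assume that no pair is bad. Take any $X$, and let $\tilde h$ be the profile of $X/\mu$. Since $h/\mu\le\beta\le c$, we have

$$g\le\beta-\tilde h\le g+4^{-J} \tag{2.3}$$

at all corners. We bound the number of active cells by induction on the level $j$. For $j<2\ell$ there are at most $wN^2\le B$ cells altogether.

Let $j\ge2\ell$, and let $\Gamma$ be a class of level $i=j-\ell$. By (2.3) and (A3), each $Q\in S$ has $g\le(C/2+1)4^{-i}$ at its corners and is therefore active. Hence $|S|\le B$ by induction.

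If $Q\in\Gamma$ has an active descendant of level $j$, then (2.2) gives

$$g\le2C4^{-j}+c4^{-i}\le\tfrac C44^{-i}\quad\text{on }Q.$$

Thus $\beta^\Gamma-\tilde h\le(C/4+2)4^{-i}$ at the corners of $Q$, and $Q\in S$. By (2.3), each such descendant is counted in $Z_Q$. As $(\tilde h,\Gamma)$ is not bad, the cells of $\Gamma$ have fewer than $2tN$ active descendants of level $j$. Summing over the classes gives at most $B$. □

## 3. A norm with at least $2^n$ facets

Let $\eta$ be the reciprocal of an integer $\ge2$, and put $G_i:=\{0,4^{-i},\dots,1-4^{-i}\}$. A *table* assigns a number $\xi(\sigma_1,\dots,\sigma_i)\in G_i$ to each string of $i\ge1$ signs. For $\sigma\in\{\pm1\}^n$ with $\sigma_0=1$ define

$$u_\sigma:=(4^{-j}\sigma_j)_{j=0}^{n-1},\qquad \beta(u_\sigma):=1+\eta\sum_{i=1}^{n-1}4^{-i}\xi(\sigma_1,\dots,\sigma_i), \tag{3.1}$$

$$\|x\|:=\max\Big\{\tfrac12\|x\|_\infty,\ \max_\sigma\frac{|u_\sigma x|}{\beta(u_\sigma)}\Big\}. \tag{3.2}$$

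The zero table gives (1.3). Every coefficient has $O(n+\log(1/\eta))$ bits.

**3.1 Proposition.** *For every table, (3.2) is within a factor $1+\eta/3$ of (1.3), and the $2^n$ inequalities $\pm u_\sigma x\le\beta(u_\sigma)$ define distinct facets of its unit ball.*

*Proof.* The first claim follows from $1\le\beta\le1+\eta/3\le7/6$. Let $W:=\sum_{j<n}4^{-j}$ and $x:=\lambda\sigma$, where $\lambda:=\beta(u_\sigma)/W\in[3/4,7/6]$. Then $u_\sigma x=\beta(u_\sigma)$ and $\|x\|_\infty<2$. If $\tau$ first differs from $\sigma$ at position $j\ge1$, then

$$0<u_\tau x\le\beta(u_\sigma)-\tfrac324^{-j}<\beta(u_\sigma)-\tfrac234^{-j}\le\beta(u_\tau).$$

Thus exactly one inequality is tight at $x$, and exactly one at $-x$. □

**3.2 Theorem.** *(a) Fix $\eta$, and let the entries of the table be independent and uniform. With probability one, problem (1.2) for the norm (3.2) is solved exactly, for all $n$ and all $X$, by $O(m^3n)$ linear programs and in polynomial time with access to the table. The implied constant may depend on the table.*

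*(b) Given $m$, $n$ and $\eta$, the table can instead be generated from $O(m^3n^2/\eta)$ random bits so that the following holds with probability at least $1-2^{-m}$. For every $X\subset\mathbb R^n$ with at most $m$ inequalities, (1.2) is solved exactly by $O(m^3n/\eta^2)$ linear programs. Given those bits, the time is polynomial in $m$, $1/\eta$ and the size of $A$ and $b$.*

*Proof.* Take $D=I/2$, $U=\{u_\sigma\}$, $c=2$, $d=w=1$ and $J=n-1$. A cell of level $i$ consists of the $u_\sigma$ with prescribed $\sigma_1,\dots,\sigma_i$, and its noise is the corresponding table entry. Its only corner is obtained by setting the remaining signs to 1.

Condition (A1) is clear. If $\|x\|\le1$ and $u,u'$ share a cell of level $i$, then

$$|(u-u')x|\le\tfrac434^{-i},\qquad|\beta(u)-\beta(u')|\le\tfrac164^{-i},$$

which gives (A2). For (A3), omit the $i$th term of the sum in (3.1), so that $\beta-\beta^\Gamma=\eta4^{-i}\xi_Q$ on $Q$.

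The event in (A4) confines $\xi_Q$ to an interval of length $2C4^{-\ell}/\eta$. Its probability is at most $2C4^{-\ell}/\eta+4^{-i}$, so we may take $\kappa=3C/\eta$.

Theorem 2.3 now applies with $m^3\le t=O(m^3+1/\eta)$. We compute $\rho_Q=\rho(u_Q)$ exactly, using $n-1$ table entries. The cells of level $J$ are single points, so the output is optimal by Lemma 2.2.

In (a) the failure probabilities have a finite sum over all pairs $m>n$. By the Borel–Cantelli lemma, with probability one only finitely many pairs fail. For these pairs the total number of cells is bounded by a constant.

For (b), choose independently for each level $i<n$ a uniformly random polynomial of degree less than $t$ over the field with $4^i$ elements. This field can be constructed in polynomial time [21]. Identify the cells of level $i$ with distinct field elements, and the field with $G_i$, by their binary expansions. The values of the polynomial are uniform and $t$-wise independent, and $O(n^2t)$ bits are used in all. □

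## 4. A nearly Euclidean norm

Fix integers $r\ge2$ and $a\ge1$, and fix $\eta$ as in Section 3. Constants may now depend on these. We write $|\cdot|$ for the Euclidean norm. We shall construct the norm $\nu$ of (1.4) through its dual norm $\beta$.

Let $U$ be the union of the $r$ faces $F_s:=\{u\in[-1,1]^r\mid u_s=1\}$. The cells of level $i$ are the closed dyadic cubes of side $2^{-i}$ in these faces. Their corners are their vertices, and $u_Q$ is the coordinatewise least vertex. Two cells of level $i$ are in the same class if they belong to the same face and their vectors $2^iu_Q$ agree modulo 2. Thus $d=r-1$ and $w=r2^{r-1}$. A *table* now assigns a vector $\xi_Q=(\xi_{Q0},\dots,\xi_{Qd})\in G_i^{\,r}$ to every cell of every level $i\ge1$.

Fix a piecewise polynomial $C^3$ function $\chi:\mathbb R^d\to[0,1]$, with rational data, that equals 1 on $[0,1]^d$ and vanishes outside $(-1,2)^d$. For a cell $Q\subset F_s$ of level $i$ and a vector $u$ with $u_s\ne0$, let $z$ be $2^i(u/u_s-u_Q)$ with coordinate $s$ omitted. Define

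$$\psi_Q(u):=|u_s|\,\chi(z)\Big(\xi_{Q0}+\sum_{l=1}^d\xi_{Ql}z_l\Big),$$

and put $\psi_Q(u):=0$ if $u_s=0$. With a small rational constant $c_2>0$ and $\eta_i:=c_2\eta\,i^{-a-1}$, let

$$\beta(u):=|u|+\sum_{i\ge1}\eta_i4^{-i}\sum_{Q\text{ of level }i}\psi_Q(u),\qquad \nu(y):=\max_{u\in U}\frac{|uy|}{\beta(u)}. \tag{4.1}$$

**4.1 Proposition.** *If $c_2$ is small enough, then for every table $\nu$ is a norm of class $C^2$ away from the origin, and the Hessian $H$ of $\nu^2/2$ satisfies $\|H-I\|\le\eta$ in the operator norm. For unit vectors $y,y'$ with $|y-y'|\le\delta\le1/2$,*

$$\|H(y)-H(y')\|=O\big(\log^{-a}(1/\delta)\big), \tag{4.2}$$

*with a constant independent of the table.*

*Proof.* Each $\psi_Q$ is even and positively homogeneous of degree one, and $|u_s|\ge|u|/(2\sqrt r)$ on its support. On a fixed compact set avoiding the origin, its derivatives of order $k\le3$ are therefore $O(2^{ik})$. Each point lies in $O(1)$ supports of each level.

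Hence the series in (4.1) converges in $C^2$ on such a set, and its sum has $C^2$ norm $O(c_2\eta)$. The modulus of continuity of its Hessian is

$$O\Big(\sum_i\eta_i\min\{1,2^i\delta\}\Big)=O\big(\log^{-a}(1/\delta)\big),$$

as is seen by splitting the sum at $i=\frac12\log_2(1/\delta)$.

Let $\Phi:=\beta^2/2$. Its Hessian is homogeneous of degree zero, and for small $c_2$ it is within $\eta/2$ of $I$. So $\Phi$ is strongly convex, $\beta$ is a norm, $\nu$ is the dual norm, and $\nu^2/2$ is the convex conjugate of $\Phi$. The map $\nabla\Phi$ is a bi-Lipschitz bijection fixing the origin, and $H(\nabla\Phi(u))=\nabla^2\Phi(u)^{-1}$ for $u\ne0$. Both estimates follow. □

In particular, enumerating facets is as costly for $\nu$ as for the Euclidean norm. If a polytope lies between the balls $\{\nu\le1\}$ and $\{\nu\le1+\varepsilon\}$, strong convexity forces each facet to have diameter $O(\sqrt\varepsilon)$. Comparing surface areas shows that it has $\Omega(\varepsilon^{-(r-1)/2})$ facets.

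**4.2 Theorem.** *Consider (1.2) for the norm (1.4), with $\nu$ given by (4.1), and let $0<\varepsilon\le1/4$.*

*(a) Let the entries of the table be independent and uniform. With probability one, for all $n\ge r$, all $X$ and all $\varepsilon$, an $\varepsilon$-solution is found by*

$$O\big(m^3(\log_2(1/\varepsilon))^{O(ar^2)}\big) \tag{4.3}$$

*linear programs. With access to the table, the time is polynomial in $\log(1/\varepsilon)$ and the size of $A$ and $b$. The constant in the exponent is absolute, while the outer constant may depend on the table.*

*(b) Given $m$ and $\varepsilon$, the table can instead be generated from a number of random bits polynomial in $m$ and $\log(1/\varepsilon)$. With probability at least $1-2^{-m}$, the bound (4.3) then holds for all $X$ with at most $m$ inequalities. Given those bits, the time is polynomial in $m$, $\log(1/\varepsilon)$ and the size of $A$ and $b$.*

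*Proof.* Embed $U$ in the first $r$ coordinates, and let $D$ be the projection onto the others. Take $c=2r$ and $J=\lceil\log_4(2c^2/\varepsilon)\rceil$. For small $c_2$, condition (A1) holds, $r\eta_i\le1$, and $\|\nabla^2\beta(u)\|\le2$ whenever $|u|\ge1$.

To check (A2), let $\|x\|\le1$. On the whole hyperplane $u_s=1$ the function $f(u):=\beta(u)-ux$ is nonnegative and has Hessian of norm at most 2. Evaluating $f$ at $u-\nabla f(u)/2$, with the gradient taken within the hyperplane, gives $|\nabla f|^2\le4f$. Thus for $u,u'$ in a cell of level $i$,

$$f(u)\le\big(\sqrt{f(u')}+|u-u'|\big)^2\le2f(u')+2r4^{-i}.$$

For (A3), omit from (4.1) the terms of the class $\Gamma$. On $Q\in\Gamma$ the other terms of that class vanish, so

$$\beta-\beta^\Gamma=\eta_i4^{-i}\Big(\xi_{Q0}+\sum_l\xi_{Ql}z_l\Big),\qquad z\in[0,1]^d.$$

For (A4), the corners of $Q'$ include points with coordinates $z'$ and $z'+2^{-\ell}e_l$, $1\le l\le d$, where $e_l$ is a coordinate vector. Subtracting the conditions at these corners confines each $\xi_{Ql}$ with $l\ge1$ to an interval of length $4C2^{-\ell}/\eta_i$. Once these components are fixed, the condition at $z'$ confines $\xi_{Q0}$ to an interval of length $2C4^{-\ell}/\eta_i$. The grid $G_i$ has spacing at most $4^{-\ell}$, so the probability is at most

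$$(5C2^{-\ell}/\eta_i)^d\,(5C4^{-\ell}/\eta_i).$$

Hence (A4) holds with $\kappa=(5C/\eta_J)^r=O(J^{(a+1)r})$.

Lemma 2.2 and Theorem 2.3, with the least admissible $t$, now give an $\varepsilon$-solution and the bound (4.3). Step (iii) needs only an approximate square root and the first $j+O(1)$ levels of (4.1), with $O(1)$ table entries from each.

Part (a) follows from the Borel–Cantelli lemma over the triples $(m,n,J)$, as in Theorem 3.2. For (b), set the entries beyond level $J$ to zero. For each class of level $i\le J$ use an independent random polynomial of degree less than $t$ over the field with $4^{ir}$ elements. A union bound over $n<m$ gives failure probability at most $m2^{-t/2}\le2^{-m}$. □

Access to the table does not conceal the power to solve hard problems, as the next result shows.

**4.3 Corollary.** *Unless NP $\subseteq$ BPP, with probability one neither the problem of Theorem 3.2(a) nor that of Theorem 4.2(a), with $\varepsilon$ in binary, is NP-hard under polynomial-time reductions.*

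*Proof.* The table is a sequence of independent fair bits, that is, a random oracle. A reduction would decide satisfiability in polynomial time relative to this oracle. A language for which this happens with positive probability lies in BPP [1, 3]. □

## 5. The intractability of the problem for regular perturbations

We call a problem *NP-hard with advice* if an NP-complete problem reduces to it in polynomial time with the help of a polynomially long string that depends only on the input length. Such a problem has no circuits of polynomial size unless NP $\subseteq$ P/poly. A *formula* is built from literals by binary AND and OR.

As in [16], we reduce from the partition problem:

(5.1) Given positive integers $p_1,\dots,p_k$, is there a $\sigma\in\{\pm1\}^k$ with $\sum_jp_j\sigma_j=0$?

We write $\bar p:=\max_jp_j$.

**5.1 Theorem.** *Fix $\eta$ and a table as in Section 3. Suppose that each binary digit of $\xi(\sigma_1,\dots,\sigma_i)$ is computed by a formula of size polynomial in $i$. Then computing the value of (1.2) for the norm (3.2) is NP-hard with advice. No advice is needed if the formulas can be constructed in polynomial time. For the norm (1.3) the problem is NP-hard with $m=2n+2$.*

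*Proof.* We first turn a formula $F$ in $\sigma_1,\dots,\sigma_i$ into linear constraints on a point $y\in[-1,1]^i$. The construction, which uses intersection for AND and convex hull [2] for OR, is known; see [8, 11].

Give each subformula $G$ a pair of variables $(y^G,z^G)\in\mathbb R^i\times\mathbb R$ with $|y^G_j|\le z^G$ for all $j$, and impose the following.

- If $G$ is the literal "$\sigma_j=\pm1$", then $y^G_j=\pm z^G$.
- If $G=G'\wedge G''$, the three pairs are equal.
- If $G=G'\vee G''$, the pair of $G$ is the sum of the other two.
- Finally, $|y_j-y^F_j|\le1-z^F$ for all $j$.

All variables then lie in $[-1,1]$. If $y=\sigma$, the value $z^F=F(\sigma)\in\{0,1\}$ is feasible. Indeed, when $F(\sigma)=1$ we give the pair $(\sigma,1)$ to $F$, and pass it to both children at an AND and to one true child at an OR. All other pairs are zero.

On the other hand, induction on $G$ shows that $\sum_j(z^G-\sigma_jy^G_j)\ge2z^G$ whenever $G(\sigma)=0$. Also $|y_j-\sigma_j|=1-\sigma_jy_j\ge z^F-\sigma_jy^F_j$. Hence every feasible point satisfies

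$$z^F\le F(\sigma)+\tfrac12\sum_{j\le i}|y_j-\sigma_j|\quad\text{for all }\sigma. \tag{5.2}$$

Given (5.1), let $K$ be least with $4^{K-k}\ge3\bar p$. Take variables $y\in[-1,1]^K$ with $\sum_{j\le k}p_jy_j=0$. For $i\le K$ and $e\le2i$, add the constraints for the formula giving digit $e$ of $\xi(\sigma_1,\dots,\sigma_i)$, and call its top variable $z_{ie}$. Abbreviate $\zeta_i:=\sum_e2^{-e}z_{ie}$, and require

$$x_0=1-\sum_{j=1}^K4^{-j}+\eta\sum_{i=1}^K4^{-i}\zeta_i.$$

Let $X$ consist of the resulting points $x=(x_0,y,\text{auxiliary variables})$. It is nonempty and has polynomial size. On $X$ we have $\|x\|_\infty\le1$ and $x_0\ge2/3$, so $u_\sigma x>0$ for every $\sigma$.

With $\Delta:=\sum_{j=1}^K4^{-j}|y_j-\sigma_j|$ we have

$$u_\sigma x-\beta(u_\sigma)=-\Delta+\eta\sum_{i=1}^K4^{-i}\big(\zeta_i-\xi(\sigma_1,\dots,\sigma_i)\big)+E,$$

where $E$ collects the terms of index greater than $K$, and $|E|\le\frac124^{-K}$. By (5.2) the middle term is at most $\Delta/3$.

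If (5.1) has a solution, we can make the first two terms vanish, so $\mu\ge1-\frac124^{-K}$. Otherwise every $\sigma$ satisfies

$$1\le\Big|\sum_{j=1}^kp_j(\sigma_j-y_j)\Big|\le\bar p\,4^k\Delta.$$

Then $\Delta\ge3\cdot4^{-K}$, so $u_\sigma x-\beta(u_\sigma)\le-\frac324^{-K}$. Since $\beta\le7/6$, we get $\mu\le1-4^{-K}$.

The formulas are the only advice. For the zero table we omit them, which leaves $n=K+1$ and $m=2K+4$. □

**5.2 Corollary.** *Suppose that, for some table, the value of (1.2) for the norm (3.2) can be computed in polynomial time without access to the table. Then NP $\subseteq$ P/poly, or some language in P has no formulas of polynomial size.*

*Proof.* By the proof of Proposition 3.1, the value for $X=\{\sigma\}$ is $W/\beta(u_\sigma)$. Subtracting the values of $\beta$ in consecutive dimensions gives any table entry in polynomial time. If every language in P has polynomial-size formulas, Theorem 5.1 applies and gives NP $\subseteq$ P/poly. □

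We finally show that the weak continuity estimate (4.2) cannot be much improved. The *nonuniform exponential time hypothesis* says that, for some $\delta>0$, 3-satisfiability has no circuits of size $O(2^{\delta k})$. By [12], $k$ may be taken to count variables and clauses together.

**5.3 Theorem.** *Let $\nu$ be a norm on $\mathbb R^r$ that is $C^2$ near a point $\bar y\ne0$, with $\nabla^2\nu(\bar y)\ne0$ and*

$$\|\nabla^2\nu(y)-\nabla^2\nu(\bar y)\|=O\big(\omega(|y-\bar y|)\big).$$

*Consider the problem of finding an $\varepsilon$-solution for the norm (1.4). Let $L$ be the binary length of $A$, $b$ and $\varepsilon$.*

*(a) If $\omega(\delta)=\delta^\alpha$ with $0<\alpha\le1$, the problem is NP-hard with advice. For the Euclidean norm no advice is needed.*

*(b) If $\omega(\delta)=\log^{-a}(1/\delta)$ and the problem has circuits of size $O(L^e)$, then the nonuniform exponential time hypothesis implies $e\ge c_3a$ for an absolute constant $c_3>0$.*

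*Proof.* Scale $\bar y$ so that $\nu(\bar y)=1$. The Hessian is positive semidefinite and annihilates $\bar y$, while $\nabla\nu(\bar y)\bar y=1$. Hence there is a $v$ with $\nabla\nu(\bar y)v=0$ and $v^T\nabla^2\nu(\bar y)v=2$. Then

$$\nu(\bar y+\tau v)=1+\tau^2+O\big(\tau^2\omega(|\tau|)\big). \tag{5.3}$$

We use a construction of Matsui [17]. Take variables $q_i,q_{ij}\in[0,1]$, where $1\le i\le k$ and $i<j\le k$, subject to $q_{ij}\ge q_i+q_j-1$ and $\sum_ip_i(2q_i-1)=0$. Put

$$s:=\sum_i9^{-i}q_i,\qquad S:=\sum_i81^{-i}q_i+2\sum_{i<j}9^{-i-j}q_{ij}.$$

Both lie in $[0,1]$. With $f_i:=\min\{q_i,1-q_i\}$ we have $q_i(1-q_i)\ge f_i/2$ and $q_iq_j-q_{ij}\le f_i$. Therefore

$$S-s^2\ge\tfrac14\sum_i81^{-i}f_i.$$

If (5.1) has a solution, then $S=s^2$ is feasible. Otherwise rounding the $q_i$ gives $2\bar p\sum_if_i\ge1$, and so every feasible point has

$$S-s^2\ge\gamma:=81^{-k}/(8\bar p).$$

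Let $\theta=2^{-M}$, and take as advice rational vectors $\bar y'$ and $v'$ with $O(M)$ bits that lie within $\theta^3$ of $\bar y$ and $v$. Let $X$ consist of the points whose first $r$ coordinates are $(1-\theta^2S)\bar y'+\theta sv'$ and whose other coordinates are the $q_i/2$ and $q_{ij}/2$. By (5.3) and homogeneity, for small $\theta$,

$$\|x\|=1-\theta^2(S-s^2)+O\big(\theta^2\omega(\theta)\big)\quad\text{on }X.$$

Choose $M$ so that the error term is at most $\varepsilon:=\theta^2\gamma/10$. If (5.1) has a solution, an $\varepsilon$-solution has norm at least $1-2\varepsilon$, and hence has $S-s^2\le3\gamma/10$. Thus (5.1) is decided by evaluating $S-s^2$ at an $\varepsilon$-solution.

The length $L$ is at most $M$ times a polynomial in $k$ and $\log\bar p$. In (a) we may take $M=O(\log(1/\gamma))$, so the reduction is polynomial. For the Euclidean norm, $\bar y=(1,0,\dots,0)$ and $v=(0,\sqrt2,0,\dots,0)$ can be approximated without advice.

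In (b) we may take $M=O(\gamma^{-1/a})$. The standard reduction turns a 3-satisfiability instance with $k'$ variables and clauses into an instance of (5.1) with $k$ and $\log\bar p$ both $O(k')$. We obtain circuits for 3-satisfiability of size $2^{O(ek'/a)}$ times a polynomial in $k'$, with an absolute constant in the exponent. □
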